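# The test-time cost of differentially private kernel learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projection with Gaussian processes gives differentially private regression for arbitrary kernels. If the kernel is known only through its values, however, the resulting predictor must keep every test point and compare it with all later ones. We determine how far this cost can be reduced. Consider a private predictor that answers a sufficiently long polynomial sequence of queries, and that either retains at most $S$ of them or makes at most $S$ kernel evaluations per query. Under eigenvalue decay $l^{-1/\gamma}$ and a source condition of order $r\in[1/2,1]$, the minimax excess risk is, up to logarithmic factors,

$$
n^{-\frac{2r}{2r+\gamma}}+(n\epsilon)^{-\frac{4r}{2r+\gamma+1}}+S^{-1/\gamma}+\frac{(n\epsilon)^{\gamma-1}}{S}.
$$

The last two terms do not improve with $r$. For constant $\epsilon$, where privacy is statistically free, optimal prediction therefore takes about $n^{2r\gamma/(2r+\gamma)}$ kernel evaluations per query, while $n^{\gamma/(2r+\gamma)}$ suffice without privacy. The lower bound is unconditional and allows the predictor an arbitrary secret state. A single algorithm attains it under both budgets.

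## 1 Introduction

Kernel methods need nothing from a kernel except its values. This is hard to reconcile with differential privacy (DP; Dwork et al., 2006), because the usual predictor is a weighted list of training points. For shift-invariant kernels, Chaudhuri et al. (2011) avoid the list by using random Fourier features.

Lee, Park and Ahn (2025) treat arbitrary kernels. They project the data with Gaussian processes whose covariance is the kernel, and show that private ridge regression on the projected data is minimax optimal for targets in the reproducing kernel Hilbert space. They identify the cubic cost of the Gaussian processes as the main drawback, and ask for cheaper variants based on approximate projections or sparse representations.

This cost does not end with training. For a general kernel, a sample path is evaluated at a new point by conditioning on its values at all earlier points. The predictor thus retains every query and spends about $n+t$ kernel evaluations on the $t$th one. A non-private Nyström predictor retains no queries and has a small fixed cost. How much of this difference is forced by privacy?

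Our main result is a lower bound for every private method that uses the kernel as a black box. With a budget of $S$ retained queries, or of $S$ evaluations per query, the excess risk is at least $S^{-1/\gamma}+(n\epsilon)^{\gamma-1}/S$ up to logarithmic factors. We also give a matching algorithm. For constant $\epsilon$, the resources needed to reach the rate $n^{-2r/(2r+\gamma)}$ over a long sequence of $T$ queries compare as follows, ignoring logarithms.

| Method | Retained queries | Evaluations per query |
|---|---|---|
| Nyström, not private (Rudi et al., 2015) | $0$ | $n^{\gamma/(2r+\gamma)}$ |
| Random projection (Lee et al., 2025) | $T$ | $n+T$ |
| Best private method (this paper) | $n^{2r\gamma/(2r+\gamma)}$ | $n^{2r\gamma/(2r+\gamma)}$ |

Each entry in the last row is both necessary and sufficient. The polynomial dependence on $T$ can be removed, but private prediction remains polynomially slower than non-private prediction for every $r>1/2$. At $r=1$ the gap is quadratic.

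Section 2 defines the model. Section 3 presents the algorithm and its privacy guarantee. Section 4 gives the excess risk bound and the minimax lower bound, and Section 5 discusses their scope. The proofs are in the Appendix.

### 1.1 Notation

For a positive operator $A$, let $A_\lambda=A+\lambda I$ and $\|h\|_A^2=\langle h,Ah\rangle$. The distance from $h$ to a subspace $V$ in this norm is $\mathrm{dist}_A(h,V)$. The orthogonal projection onto $V$ is $P_V$, and $P_V^\perp=I-P_V$. We write $\mathrm{sig}(x)=1/(1+e^{-x})$. The constants $c$ and $C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $\gamma$ and $r$. Throughout, $n$ exceeds such a constant, and

$$
1\le S\le n,\qquad 1/n\le\epsilon\le1,\qquad 0<\delta\le 1/(4n).
$$

### 1.2 Related works

Hall et al. (2013) introduced Gaussian process noise and its online evaluation by conditioning. The closest model to ours is the interactive model of Jain and Thakurta (2013). Their algorithm keeps a hypothesis in the span of past queries and updates it when a noisy test fails. Our algorithm follows this outline. To our knowledge, neither minimax rates nor lower bounds on test-time resources were known in that model. Private prediction for general classes is studied by Dwork and Feldman (2018) and Naor et al. (2023).

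Cesa-Bianchi et al. (2015) bound the number of kernel evaluations needed for non-private training. Dinur et al. (2023) and Epasto et al. (2026) show that privacy can increase the space needed to process a stream of sensitive data. In our problem the sensitive data may be stored for free, and it is the public queries that must be remembered. Chen et al. (2025) observe that dimension-free private regression calls for improper estimators.

Our lower bound uses tracing (Bun et al., 2014; Dwork et al., 2015) and a form of the divergence identity used for gradient estimation by Flaxman et al. (2005). The upper bound uses covariance-shaped noise, as in private posterior sampling and stable least squares (Wang, 2018; Brown et al., 2024; Maciazek, 2026). Its privacy accounting is a squared-sensitivity version of individual charging for the sparse vector technique (Kaplan et al., 2021; Cohen and Lyu, 2023).

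## 2 Problem formulation

### 2.1 Kernel method

Let $k(x,x)\le1$. We identify each input with its feature vector in the unit ball of $\mathcal H=\ell_2$, so that $k(x,x')=\langle x,x'\rangle$. Let $L$ be the integral operator of $k$ on $L^2(P_X)$, and let $\Sigma=\mathbb E[X\otimes X]$. They share their nonzero eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Fix $\gamma\in(0,1)$ and $r\in[1/2,1]$.

**Assumption 1 (Bounded response).** $|Y|\le1$.

**Assumption 2 (Eigenvalue decay).** $\mu_l\le l^{-1/\gamma}$ for all $l$.

**Assumption 3 (Source condition).** The function $f^*(x)=\mathbb E[Y\mid X=x]$ equals $L^rg$ for some $g$ with $\|g\|_{L^2(P_X)}\le1$.

Let $\mathcal P$ be the class of distributions satisfying Assumptions 1–3. For these, $f^*=\langle w^*,\cdot\rangle$ with $w^*=\Sigma^{r-1/2}g_0$ and $\|g_0\|\le1$. With $A_\gamma=\int_0^\infty\log(1+x^{-1/\gamma})\,dx$, we also have

$$
\mathrm{tr}(\Sigma\Sigma_\lambda^{-1})\le\log\det(I+\Sigma/\lambda)\le A_\gamma\lambda^{-\gamma}.\tag{1}
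$$

### 2.2 Black-box prediction

**Definition 1 (Black-box predictor).** A black-box predictor receives labels $y_{1:n}$ and opaque handles to inputs $x_{1:n}$. In round $t=1,\dots,T$, it receives a handle to a query $q_t$, returns an answer $a_t$, and then either retains the handle or discards it for good. It learns about points only by evaluating $k$ on pairs of handles that it holds. Its randomness, computation and numerical memory are unrestricted.

**Definition 2 (Budgets).**

- A predictor has *retention budget* $S$ if it retains at most $S$ queries in every run. Its kernel evaluations are unrestricted.
- A round is *slow* if it makes more than $S$ evaluations involving its own query. A predictor has *evaluation budget* $S$ if every run has at most $n$ slow rounds. It may retain all queries, and evaluations among earlier points are free.

Slow rounds allow for occasional model updates. The second class includes every predictor that holds at most $S$ points at a time after training.

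### 2.3 Privacy

A predictor is $(\epsilon,\delta)$-DP if, for every fixed query sequence, all training sets $\mathcal D,\mathcal D'$ that differ in one record, and every event $E$,

$$
\mathbb P_{\mathcal D}(a_{1:T}\in E)\le e^\epsilon\,\mathbb P_{\mathcal D'}(a_{1:T}\in E)+\delta .
$$

A fitted function is equally accurate wherever it has been evaluated before. We ask the same of a predictor.

**Definition 3 (Minimax risk).** The risk of a predictor is

$$
\sup_{P\in\mathcal P}\ \sup_{t\le T}\ \sup_{q_{1:t-1}}\ \mathbb E\big[(a_t-f^*(q_t))^2\big],
$$

where the training set is drawn from $P^n$ and $q_t\sim P_X$ independently. Let $\mathfrak R^{\rm ret}_S$ and $\mathfrak R^{\rm ev}_S$ be its infima over $(\epsilon,\delta)$-DP predictors with retention budget $S$ and evaluation budget $S$, respectively.

For a predictor that evaluates one fitted function, this is the usual expected excess risk under squared loss.

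## 3 DP kernel prediction with few retained queries

The algorithm evaluates a Gaussian process only on the span $V$ of the retained queries, and answers $q$ with the value at $P_Vq$. Two scores decide when $V$ must grow.

### 3.1 Selection scores

For a small constant $c$, set

$$
\Lambda=\log\frac{nT}{\delta},\qquad \Delta=\frac{c\,\epsilon}{\Lambda^2},\qquad \sigma=\frac1{n\Delta},\qquad \nu=\sigma\vee\Big(\frac{6A_\gamma}{S}\Big)^{1/\gamma},
$$

$$
\lambda=\nu\vee n^{-\frac1{2r+\gamma}}\vee\sigma^{\frac2{2r+\gamma+1}},\qquad m=\frac S3\wedge\frac{\lambda^2}{\sigma^2}.
$$

Let $\hat\Sigma=\frac1n\sum_i x_i\otimes x_i$, $B=\nu\hat\Sigma_\nu^{-1}$ and $\Phi=\log\det(I+\hat\Sigma/\nu)$. Define a smoothed ridge estimator by

$$
\hat w_0=\arg\min_{\|w\|\le1}\ \frac1{2n}\sum_{i=1}^n(\langle w,x_i\rangle-y_i)^2+\frac\lambda2\|w\|^2,\qquad \hat w=\hat\Sigma\hat\Sigma_\lambda^{-1}\hat w_0 .
$$

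For $q\notin V$, let $v=P_V^\perp q/\|P_V^\perp q\|$, and define

$$
G_1=\log\frac{\mathrm{dist}_I(q,V)^2}{\mathrm{dist}_B(q,V)^2},\qquad G_2=\sqrt m\,|\langle\hat w,v\rangle|,\qquad G=G_1\vee G_2 .
$$

The first score detects a direction that the data cover well and $V$ misses. The second detects a missing part of the estimator.

### 3.2 Algorithm and its privacy analysis

Let $\tilde f(h)=\langle\hat w,h\rangle+\xi(h)$. Here $\xi$ is a centered Gaussian process, linear in $h$, with covariance $\sigma^2\lambda^{-1}\langle h,\hat\Sigma_\lambda^{-1}h'\rangle$. By the representer theorem and the Woodbury identity, all of these quantities can be computed from kernel values.

> **Algorithm 1.**
>
> 1. If $S<6\Lambda$ or $\lambda>1$, answer $0$ in every round.
> 2. With probability $1-\mathrm{sig}(2S/3-\Phi)$, answer $0$ in every round. Otherwise set $V=\{0\}$.
> 3. In round $t$:
>    - If $q_t\notin V$ and fewer than $S$ queries have been retained, retain $q_t$ with probability $\mathrm{sig}(\Lambda(G-2))$.
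>    - If $q_t$ is retained, add it to $V$ and draw $\tilde f(q_t)$ conditionally on the values at the earlier retained queries.
>    - Answer $\tilde f(P_Vq_t)$, clipped to $[-1,1]$.

**Theorem 1.** Algorithm 1 has retention budget $S$ and is $(\epsilon,2\delta/3)$-DP.

Ordinary composition over the retentions would lose a factor $\sqrt S$. We avoid this loss because one record has a bounded total effect on the scores of all retained queries.

Computing $G$ exactly takes $n$ evaluations against the training set. The next theorem shows that this is rarely necessary.

**Theorem 2.** There is a predictor with retention budget $S$ that makes $O(S\Lambda^3)$ kernel evaluations in all but $O(S)$ rounds. For every training set and query sequence, its answers are within total variation distance $O(\delta/n)$ of those of Algorithm 1. In particular, it is $(\epsilon,\delta)$-DP.

## 4 Excess risk analysis

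Write

$$
\rho=n^{-\frac{2r}{2r+\gamma}}+(n\epsilon)^{-\frac{4r}{2r+\gamma+1}},\qquad \tau_S=S^{-1/\gamma}+\frac{(n\epsilon)^{\gamma-1}}S .
$$

### 4.1 Upper bound

**Theorem 3.** There is an $(\epsilon,\delta)$-DP predictor that has both retention budget $S$ and evaluation budget $S$, and whose risk is at most $C\Lambda^C(\rho+\tau_S)$.

The term $\rho$ is the minimax rate without a budget. Lee et al. (2025) prove it as a lower bound up to a slack in the exponent, and attain it for $r=1/2$. Our concern is the term $\tau_S$.

### 4.2 Minimax lower bound

**Theorem 4.** If $T\ge n^{35/\gamma}$, then

$$
\mathfrak R^{\rm ret}_S\wedge\mathfrak R^{\rm ev}_S\ \gtrsim\ \rho+(\log n)^{-1/\gamma}\,\tau_S .
$$

The hard distribution for $\tau_S$ has noiseless labels and satisfies the source condition with $r=1$. Most of its mass lies in one cluster, which determines the target direction $u$. A rare component is spread over about $S\log n$ dimensions, and the queries are spread over the same dimensions. No $S$ of these queries have a span close to $u$. An accurate predictor must therefore keep consulting the training points, and we show that an average of its answers identifies one of them.

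**Corollary 1.** Suppose that $T\ge n^{35/\gamma}$, and that $T$ and $1/\delta$ are polynomial in $n$. Up to logarithmic factors, both minimax risks equal $\rho+\tau_S$, and the smallest budget of either kind that attains the rate $\rho$ is

$$
S^*=\rho^{-\gamma}+(n\epsilon)^{\gamma-1}\rho^{-1}.
$$

For $r=1/2$, we get $S^*\asymp n^{\gamma/(1+\gamma)}\wedge(n\epsilon)^{2\gamma/(2+\gamma)}$, which is the projection dimension used by Lee et al. (2025). For constant $\epsilon$, we get $S^*\asymp n^{2r\gamma/(2r+\gamma)}$. The second term of $S^*$ dominates exactly when $\rho<1/(n\epsilon)$. In that regime, points too rare to be recognized privately still contribute to the risk.

## 5 Discussion

A private black-box kernel predictor has to remember some of its test points, and Corollary 1 says how many. Smoothness of the target lowers the attainable risk. Unlike in the non-private setting, it does not lower the test-time cost of a given risk.

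The results have several limitations. The lower bound does not apply to methods that use an explicit representation of the kernel, such as random Fourier features. It needs a long query sequence that is not drawn from $P_X$. We have not optimized the exponent $35/\gamma$, and the exact trade-off for small $T$ remains open. The evaluation budget bounds almost every round, so a bound on the average cost is not covered. Finally, the upper bound is proved for queries that do not depend on earlier answers.

## Appendix A. Proofs of the theorems

### A.1 Proof of Theorem 1

Primes in this subsection refer to a neighboring training set. Note that $1/(n\lambda)\le1/(n\nu)\le\Delta$.

**Lemma 1.** $\|\hat w\|\le1$ and $\|\hat w-\hat w'\|_{\hat\Sigma_\lambda}\le5/(n\sqrt\lambda)$.

*Proof.* The first claim is immediate. The gradients of the two ridge objectives differ by at most $4/n$ on the unit ball. Adding the two first-order optimality conditions gives

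$$
\|\hat w_0-\hat w_0'\|^2_{\hat\Sigma_\lambda}\le\tfrac4n\|\hat w_0-\hat w_0'\|,
$$

so $\|\hat w_0-\hat w_0'\|_{\hat\Sigma_\lambda}\le4/(n\sqrt\lambda)$. The claim now follows from $\|\hat\Sigma-\hat\Sigma'\|\le1/n$ and

$$
\hat w-\hat w'=\hat\Sigma\hat\Sigma_\lambda^{-1}(\hat w_0-\hat w_0')+\lambda\hat\Sigma_\lambda^{-1}(\hat\Sigma-\hat\Sigma')(\hat\Sigma'_\lambda)^{-1}\hat w_0'.\qquad\square
$$

**Lemma 2.** Along any sequence of retained queries, $G_1\ge0$ and

$$
\sum G_1\le\Phi,\qquad \sum G_2^2\le m,\qquad \sum|G_1-G_1'|\le2\Delta,\qquad \sum(G_2-G_2')^2\le25\Delta^2 .
$$

*Proof.* The vectors $v$ of the retained queries are orthonormal. Both claims about $G_2$ follow from Bessel's inequality, Lemma 1 and $m\le\lambda^2/\sigma^2$.

Since $B\preceq I$, we have $G_1\ge0$. A Gram determinant is a product of successive squared distances. Hence $\sum G_1=-\log\det B_V$, where $B_V$ is the compression of $B$ to the final span. By interlacing, this is at most $\Phi$.

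Let $B^0$ and $G_1^0$ be computed with the term of the differing record removed from $\hat\Sigma$. Then $B^0-B$ has rank at most one, and $B\preceq B^0\preceq(1+\Delta)B$. Thus $G_1\ge G_1^0$ for every query, and

$$
\sum(G_1-G_1^0)=\log\frac{\det B^0_V}{\det B_V}\le\log(1+\Delta)\le\Delta .
$$

The same holds for $G_1'$. $\square$

**Lemma 3.** Let $P$ and $P'$ be laws of a finite bit sequence $(b_t)$. Suppose that, after each history, the next bit either has finite log-odds under both laws or is surely $0$ under both. Let $d_t$ be the difference of the log-odds, with $d_t=0$ in the second case. If $\sum_tb_td_t^2\le\Gamma^2\le1/16$ for every possible sequence, then

$$
P\big(\log(P/P')>\epsilon/2\big)\le2e^{-\epsilon/(8\Gamma)} .
$$

*Proof.* Let $\kappa=1/(4\Gamma)\ge1$. Fix a history, write $d=d_t$, and let $\pi$ be the conditional probability of $b_t=1$ under $P$. The hypothesis applied to the continuation $b_t=1$ gives $\kappa|d|\le1/4$.

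The one-step likelihood ratio is $Ze^{db_t}$, where $Z=1-\pi(1-e^{-d})$. Put $x=\kappa(1-e^{-d})$. Then $|x|\le1.14\kappa|d|$ and $x\ge\kappa(d-d^2)$, so $\log(1+x)\ge x-x^2\ge\kappa d-3\kappa^2d^2$. Conditionally on the history,

$$
\mathbb E_P\big[(Ze^{db_t})^\kappa e^{-3\kappa^2d^2b_t}\big]\le e^{-\pi x}(1+\pi x)\le1 .
$$

Iterating over $t$ gives $\mathbb E_P(P/P')^\kappa\le e^{3\kappa^2\Gamma^2}\le2$. Markov's inequality finishes the proof. $\square$

Apply Lemma 3 to the decision in Step 2 followed by the retention decisions. Since $|\Phi-\Phi'|\le\Delta$, Lemma 2 allows $\Gamma=8\Lambda\Delta$. For small $c$, these decisions are jointly $(\epsilon/2,\delta/3)$-DP.

Next, restrict $\tilde f$ to the span of the queries and both training sets. After whitening, its two laws are $N(0,I)$ and $N(\theta,(I+E)^{-1})$. Here $\|\theta\|\le5\Delta$ by Lemma 1, $\|E\|\le\Delta$, and $E$ has rank at most two. The log-likelihood ratio at $z\sim N(0,I)$ is

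$$
\tfrac12\big(\|z-\theta\|_{I+E}^2-\|z\|^2-\log\det(I+E)\big)\le C\Delta(1+\|\Pi z\|^2),
$$

where $\Pi$ projects onto the span of $\theta$ and the range of $E$. As $\Pi$ has rank at most three, the right side is at most $\epsilon/2$ with probability at least $1-\delta/3$.

Given the data, $\tilde f$ and the decisions are independent, and the answers are a function of the two. Basic composition proves the theorem. $\square$

### A.2 Proof of Theorem 2

If $\Phi>S$, answer $0$ throughout, as Algorithm 1 does with probability at least $1-e^{-\Lambda}$. Suppose from now on that $\Phi\le S$, and let $\nu_0=\nu/(8\Lambda)^2$. Then $\mathrm{tr}(\hat\Sigma\hat\Sigma_{\nu_0}^{-1})\le64\Lambda^2S$.

By the ridge leverage sampling theorem (Musco and Musco, 2017), some $O((1+\mathrm{tr}(\hat\Sigma\hat\Sigma_{\nu_0}^{-1}))\log n)$ training points span a subspace $Z$ with $\|P_Z^\perp\hat\Sigma P_Z^\perp\|\le\nu_0$. Evaluate each query against itself, the retained queries and these $O(S\Lambda^3)$ points.

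The norms defined by $\hat\Sigma+\nu I$ and $P_Z\hat\Sigma P_Z+\nu I$ agree within a factor $1\pm1/(8\Lambda)$. Replacing $\hat\Sigma$ by $P_Z\hat\Sigma P_Z$ therefore gives $G_1$ within $1/\Lambda$.

For $G_2$, write $\hat w=\sum_i\alpha_ix_i$ with $\alpha_i=\langle x_i,\hat\Sigma_\lambda^{-1}\hat w_0\rangle/n$, so that $\|\alpha\|_2^2\le1/(n\lambda)$. The term $\langle P_Z\hat w,v\rangle$ is already known. Draw $i$ with probability $\alpha_i^2/\|\alpha\|_2^2$ and compute

$$
\|\alpha\|_2^2\,\langle P_Z^\perp x_i,v\rangle/\alpha_i .
$$

This costs one more evaluation and is unbiased for $\langle P_Z^\perp\hat w,v\rangle$. Its second moment is at most $n\nu_0\|\alpha\|_2^2\le(8\Lambda)^{-2}$. The median of $O(\Lambda)$ means of $\lceil m\rceil$ such draws gives $G_2$ within $1/\Lambda$, with probability at least $1-e^{-\Lambda}$.

Let $\hat G$ be the resulting estimate, and put

$$
\pi=\mathrm{sig}(\Lambda(G-2)),\qquad \bar\pi=\mathrm{sig}(\Lambda(\hat G-2)+1).
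$$

When the estimate is accurate, $\pi\le\bar\pi\le e^2\pi$. Draw $U$ uniformly from $[0,1]$. If $U>\bar\pi$, do not retain the query. Otherwise compute $\pi$ exactly, and retain the query if $U\le\pi$.

While the estimates are accurate, this reproduces Algorithm 1, and each exact computation leads to a retention with probability at least $e^{-2}$. Stop retaining after $CS$ exact computations. By a Chernoff bound, this changes the run with probability at most $e^{-S}\le e^{-\Lambda}$. The total variation error is $O(Te^{-\Lambda})=O(\delta/n)$. $\square$

### A.3 Proof of Theorem 3

It suffices to bound the risk of Algorithm 1, and then apply Theorem 2 with $\lfloor S/(C\Lambda^3)\rfloor$ in place of $S$. If Step 1 applies, the risk is at most $1$ and the claim is trivial. Otherwise, consider three events.

1. $\hat\Sigma_\nu\succeq\frac12\Sigma_\nu$, and hence $\hat\Sigma_\lambda\succeq\frac12\Sigma_\lambda$. This has probability at least $1-1/n$ whenever $n\nu\ge C\log n$, by the operator Bernstein inequality (Rudi et al., 2015).

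2. $\Phi\le S/3$, and the algorithm passes Step 2. The expected Gram determinant of $j$ independent inputs is $j!$ times the $j$th elementary symmetric function of the $\mu_l$. Expanding in principal minors gives $\mathbb Ee^\Phi\le\det(I+\Sigma/\nu)\le e^{S/6}$, by (1). This event therefore fails with probability at most $2e^{-\Lambda}$.

3. No tested query with $G\le1$ is retained, and every tested query with $G\ge3$ is retained. This fails with probability at most $Te^{-\Lambda}$.

Failures contribute $O(1/n)$ to the risk. On the three events, Lemma 2 shows that at most $\Phi+m<S$ queries are retained, so the cap is never reached.

Let $X=q_t$, and let $X^\perp=P_V^\perp X$ after the decision in round $t$. Either $X^\perp=0$ or $G<3$. In both cases,

$$
\|X^\perp\|^2\le e^3\|X\|_B^2\le2e^3\nu\|X\|^2_{\Sigma_\nu^{-1}},\qquad \langle\hat w,X^\perp\rangle^2\le\frac9m\|X^\perp\|^2 .\tag{2}
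$$

To bound the error of $\hat w$, let $w_\lambda=\Sigma_\lambda^{-1}\Sigma w^*$. Then $\|w_\lambda\|\le1$ and

$$
\|w_\lambda-w^*\|_{\Sigma_\lambda}=\lambda\|w^*\|_{\Sigma_\lambda^{-1}}\le\lambda^r .
$$

The gradient $\nabla$ of the empirical objective at $w_\lambda$ is centered, and $\mathbb E\|\nabla\|^2_{\Sigma_\lambda^{-1}}\le4A_\gamma\lambda^{-\gamma}/n$ by (1). On event 1, optimality of $\hat w_0$ gives $\|\hat w_0-w_\lambda\|_{\Sigma_\lambda}\le2\|\nabla\|_{\Sigma_\lambda^{-1}}$. Also,

$$
\|\hat w-\hat w_0\|_{\Sigma_\lambda}\le2\lambda\|\hat w_0\|_{\Sigma_\lambda^{-1}}\le2\lambda^r+2\|\hat w_0-w^*\|_{\Sigma_\lambda}.
$$

Before clipping, the error of the answer is

$$
\langle\hat w-w^*,X\rangle+\xi(X)-\langle\hat w,X^\perp\rangle-\xi(X^\perp).
$$

Given the data, $X$ and the decisions, the variance of $\xi(X)$ is at most $2\sigma^2\lambda^{-1}\|X\|^2_{\Sigma_\lambda^{-1}}$. The variance of $\xi(X^\perp)$ is at most $\|X^\perp\|^2/m$. By (1) and (2), the risk is at most a constant times

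$$
\lambda^{2r}+\frac{\lambda^{-\gamma}}n+\sigma^2\lambda^{-1-\gamma}+\frac{\nu^{1-\gamma}}m\ \lesssim\ \lambda^{2r}+\frac{\nu^{1-\gamma}}S\ \lesssim\ \Lambda^C(\rho+\tau_S).
$$

Here we used the definitions of $m$, $\lambda$ and $\nu$, together with $\sigma\le\nu\le\lambda\le1$ and $2r\ge1$. $\square$

### A.4 Proof of Theorem 4

We prove the bound involving $\tau_S$ first, and the bound involving $\rho$ in Section A.4.6. For a large constant $C_1$, set

$$
R=\lceil C_1S\log n\rceil,\quad D=n^8,\quad b=D^{-1/(2\gamma)},\quad W=\lceil n^{34/\gamma}\rceil,\quad\chi=n^{-7/2}.
$$

Only the first $4SW\le n^{35/\gamma}$ rounds are used.

#### A.4.1 The queries

Write $q=(q^{(1)},q^{(2)})\in\mathbb R^R\times\mathbb R^D$, and consider the convex body

$$
\Omega=\{q:\ \|q\|\le1,\ \|q^{(2)}\|\le b\}.
$$

Let $Q$ be normalized surface measure on $\partial\Omega$, and let $\omega(q)$ be the outer unit normal. The boundary has a spherical part, where $\omega(q)=q$, and a cylindrical part, where $\omega(q)=(0,q^{(2)}/b)$. Let $\pi_0$ be the probability of the spherical part, and let $Q_0$ be $Q$ conditioned on it.

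Apply the divergence theorem to the fields $(q^{(1)},0)$ and $(0,q^{(2)})$. It shows that the spherical part has area at least $R\,\mathrm{vol}(\Omega)$, and that the cylindrical part has area at most $(D/b)\,\mathrm{vol}(\Omega)$. Hence $\pi_0\ge bR/(2D)$. Under $Q_0$, the block $q^{(1)}$ has covariance $s^2I$, with $1/(2R)\le s^2\le1/R$.

**Lemma 4.** Let $F$ be a bounded measurable function on $\partial\Omega$ that depends on $q$ only through its inner products with the vectors in a set $A$. Then $\int F\omega\,dQ\in\mathrm{span}(A)$.

*Proof.* Let $h$ be a unit vector orthogonal to $A$. Consider the two parts of $\partial\Omega$ on which $\langle\omega,h\rangle$ is positive and negative. Up to null sets, each projects bijectively along $h$ onto the same shadow of $\Omega$, with Jacobian $|\langle\omega,h\rangle|$. The function $F$ agrees at corresponding points, so $\int F\langle\omega,h\rangle\,dQ=0$. $\square$

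Draw $q_1,q_2,\dots$ independently from $Q$. In round $t$, present the point $q_t+\sqrt{1-\|q_t\|^2}\,e_t$, where the $e_t$ are new orthonormal directions. Every presented point has norm one, so its kernel value with itself carries no information. Its other kernel values are those of $q_t$. Points of the spherical part are presented unchanged.

#### A.4.2 The data distribution

Fix a unit vector $u\in\mathbb R^R$. Let $Q_{\rm cl}$ be the law of $(u/2,z)$, where $z$ is uniform on the sphere of radius $b$ in $\mathbb R^D$. Let $d=\lceil(n\epsilon)^\gamma\rceil$ if $S\ge(n\epsilon)^\gamma$, and let $d=0$ otherwise. Draw *atoms* $o_1,\dots,o_d$ independently from $Q_0$. For a small constant $c_0$, put $p_1=c_0R^{1-1/\gamma}$ and $p_2=c_0d^{-1/\gamma}$, with $p_2=0$ if $d=0$. Define

$$
P_X=(1-p_1-dp_2)\,Q_{\rm cl}+p_1Q_0+p_2\sum_{l\le d}\delta_{o_l},\qquad Y=f^*(X)=\tfrac14\langle u,X^{(1)}\rangle .
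$$

Call a training record *ordinary* if it is not an atom. The *spread vectors* are the atoms, the $q_t$, and the records drawn from $Q_0$. For large $C_1$, the following hold with probability $1-o(1)$.

**(G1)** Every spread vector has a first block of norm at least $1/2$. For any set of at most $2S$ spread vectors, the Gram matrix of $u$ and their normalized first blocks has all eigenvalues within $1/200$ of $1$.

**(G2)** The second blocks of the ordinary records, atoms and queries have norms in $[b/2,b]$. Their pairwise inner products are at most $\chi b^2$ in absolute value.

Indeed, there are polynomially many vectors, and the directions of the blocks in question are independent and uniform. The norm conditions fail with probability at most $0.6^R+2^{1-D}$ per vector. A cosine in $\mathbb R^D$ exceeds $\chi$ in absolute value with probability at most $2e^{-D\chi^2/2}=2e^{-n/2}$. The Gram condition is the restricted isometry property. For $N$ independent uniform unit vectors in $\mathbb R^R$, it holds at sparsity $j$ with probability at least $1-2e^{-cR}$ if $R\ge Cj\log N$ (Vershynin, 2012, Theorem 5.65). By rotation invariance, $u$ may be counted among these vectors.

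Under (G1), every set $J$ of at most $2S$ spread vectors satisfies

$$
\Big\|\beta_0u+\sum_{z\in J}\beta_zz^{(1)}\Big\|\ge\frac{|\beta_0|}2\vee\frac{\|(\beta_z)_{z\in J}\|_2}3 .\tag{3}
$$

We now check that $P\in\mathcal P$ with probability $1-o(1)$. Assumption 1 is clear. Let $g$ be the indicator of the cluster divided by twice its mass. Then $f^*=Lg=L^r(L^{1-r}g)$, with $\|g\|_{L^2(P_X)}\le1$ and $\|L\|\le1$. This gives Assumption 3. Finally,

$$
\Sigma\preceq\tfrac14u\otimes u+\frac{p_1}RI_R+\frac{b^2}DI_D+p_2\sum_lo_l\otimes o_l .
$$

Under (G1), each of the last three terms has norm at most $2c_0(\text{rank})^{-1/\gamma}$. Weyl's inequalities give Assumption 2 for small $c_0$.

Suppose, for contradiction, that a private predictor with either budget has risk at most $c_1(p_1+dp_2)/R$. If $d=0$, the first term of $\tau_S$ dominates the second. In all cases, therefore,

$$
(p_1+dp_2)/R\gtrsim(\log n)^{-1/\gamma}\tau_S ,
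$$

and it suffices to reach a contradiction for some constant $c_1>0$.

#### A.4.3 Accuracy on fresh spread points

Let a bar denote clipping to $[-K/\sqrt R,K/\sqrt R]$.

**Lemma 5.** For every $\eta>0$, the constants $K$, $c_0$ and $c_1$ can be chosen so that the following holds for every $t$. If the earlier queries are drawn as above and $q_t\sim Q_0$, then $\mathbb E(\bar a_t-f^*(q_t))^2\le\eta/R$.

*Proof.* The fourth moment of a spherical coordinate gives $\int(f^*-\bar f^*)^2dQ_0\le1/(K^2R)$. Fix a large $K$. It remains to bound the mean of

$$
\ell=(\bar a_t-\bar f^*(q_t))^2\le(a_t-f^*(q_t))^2\wedge\frac{4K^2}R .
$$

If $p_1\ge dp_2$, the risk bound gives $\mathbb E\ell\le(2c_1+o(1))/R$ directly.

Otherwise, by symmetry of the atoms, the same bound holds in the experiment with $q_t=o_1$. In that experiment, replace every training copy of $o_1$ by one independent point $o_1'\sim Q_0$, with label $f^*(o_1')$. The result is exactly the experiment in the lemma.

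The number $H$ of replaced records has mean $np_2\le c_0/\epsilon$, so $\mathbb P(H>1/\epsilon)\le c_0$. When $H\le1/\epsilon$, group privacy applies with factor $e$ and additive term $eH\delta$. Since $\delta\,\mathbb EH\le c_0$, we obtain

$$
R\,\mathbb E\ell\le e\,(2c_1+o(1))+4K^2(1+e)c_0 .
$$

Taking $c_0$ and $c_1$ small proves the lemma. $\square$

#### A.4.4 Extracting a linear model

Condition on the atoms, the training set, the predictor's random seed and $q_{1:t-1}$. Then $\bar a_t$ is a function $F_t$ of $q_t$. Under the evaluation budget, redefine $F_t(q)=0$ whenever $q$ would make the round slow.

Divide the rounds into $4S$ windows of length $W$. Under the retention budget, fix a window $I$ that contains a retention with probability at most $1/4$. Under the evaluation budget, fix any window $I$. Define

$$
\psi=\frac4{\pi_0s^2W}\sum_{t\in I}\int F_t\,\omega\,dQ,\qquad \hat\psi=\frac4{\pi_0s^2W}\sum_{t\in I}\bar a_t\,\omega(q_t).
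$$

The vector $\hat\psi$ is a function of the queries and answers. We have $|F_t|\le1$, and at most $n$ rounds are slow. Orthogonality of martingale differences gives

$$
\mathbb E\|\hat\psi-\psi\|\le\frac{16D}b\Big(\frac1{\sqrt W}+\frac nW\Big)=o(b/n).\tag{4}
$$

Let $\bar e=W^{-1}\sum_{t\in I}\int(F_t-f^*)^2dQ_0$. By Lemma 5, $\mathbb E\bar e\le\eta/R+n/(W\pi_0)\le2\eta/R$. For small $\eta$, we thus have $\sqrt{\bar e}\le s/16$ with probability at least $0.95$.

Only the spherical part contributes to $\psi^{(1)}$, and $\int f^*q^{(1)}dQ_0=s^2u/4$. On the event just described, Cauchy–Schwarz gives

$$
\|\psi^{(1)}-u\|\le4\sqrt{\bar e}/s\le1/4 .\tag{5}
$$

**Lemma 6.** Suppose that (G1) holds and $\sqrt{\bar e}\le s/16$. Under the retention budget, suppose also that no query in $I$ is retained. Then

$$
\psi=\sum_i\alpha_ix_i+\sum_z\beta_zz,\qquad \|\alpha\|_1\ge\tfrac14,\qquad \|\beta\|_1\le n^2\|\alpha\|_1,
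$$

where $i$ ranges over ordinary records and $z$ over atoms and queries.

*Proof for the retention budget.* The same retained queries are available throughout $I$. Lemma 4 therefore gives a representation in which $\beta$ has at most $S+d\le2S$ nonzero entries. By (3) and (5),

$$
\frac12\vee\frac{\|\beta\|_2}3\le\Big\|\sum_z\beta_zz^{(1)}-u\Big\|\le\frac14+\|\alpha\|_1 .
$$

Thus $\|\alpha\|_1\ge1/4$ and $\|\beta\|_1\le6\sqrt{2S}\,\|\alpha\|_1$.

*Proof for the evaluation budget.* Let $J_t(q)$ be the set of spread vectors against which the predictor evaluates $q$ in round $t$. A slow round is stopped before its $(S+1)$th evaluation involving $q$, so $|J_t(q)|\le S$. Put

$$
\psi_{t,J}=\frac4{\pi_0s^2W}\int F_t\,\mathbf 1\{J_t=J\}\,\omega\,dQ,\qquad\text{so that}\qquad \psi=\sum_{t,J}\psi_{t,J}.
$$

The function $F_t\mathbf 1\{J_t=J\}$ depends only on inner products with $J$ and with the cluster records. By Lemma 4, $\psi_{t,J}$ lies in their span. Choose such a representation for each pair $(t,J)$, and add these representations.

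The first blocks of all cluster records equal $u/2$. By (3), the coefficients on $J$ have $\ell_1$ norm at most $3\sqrt S\,\|\psi^{(1)}_{t,J}\|$. Also $\sum_{t,J}\|\psi^{(1)}_{t,J}\|\le4/s^2\le8R$. Hence $\|\beta\|_1\le24R\sqrt S\le n^2$. It remains to show that $\|\alpha\|_1\ge1$.

Let $u+h_J$ be the vector in $\mathrm{span}\{u,z^{(1)}:z\in J\}$ whose inner product is $1$ with $u$ and $0$ with each $z^{(1)}$. Then $h_J\perp u$. The squared norm of $u+h_J$ is a diagonal entry of the inverse of the Gram matrix in (G1). It is thus at most $200/199$, and so $\|h_J\|\le1/10$. By the definition of $h_J$,

$$
\frac12\sum_{i\in\text{cluster}}\alpha_i=\sum_{t,J}\langle\psi^{(1)}_{t,J},u+h_J\rangle=\langle\psi^{(1)},u\rangle+\frac4{s^2W}\sum_{t\in I}\int F_t(q)\,\langle q^{(1)},h_{J_t(q)}\rangle\,dQ_0 .\tag{6}
$$

The set $J_t(q)$ is chosen adaptively, so we bound the last term with a martingale. Let $q\sim Q_0$, and first reveal $q^{(2)}$ and $\langle q^{(1)},u\rangle$. These determine all evaluations against cluster records. Let $z_1,z_2,\dots$ be the elements of $J_t(q)$ in order of first use. Let $u,v_1,v_2,\dots$ be the Gram–Schmidt orthonormalization of $u,z_1^{(1)},z_2^{(1)},\dots$. Evaluating $q$ against $z_j$ then amounts to revealing $\langle q^{(1)},v_j\rangle$.

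Write $h_{J_t(q)}=\sum_j\theta_jv_j$. The equations defining this vector are triangular, so $\theta_j$ and $v_j$ are determined by $z_1,\dots,z_j$. Both are therefore known before $\langle q^{(1)},v_j\rangle$ is revealed. At that moment, the unrevealed part of $q^{(1)}$ is uniform on a sphere of radius at most one, in a space of dimension $R-j$. The next coordinate has conditional mean zero and conditional variance at most $1/(R-S)$. It follows that

$$
\int\langle q^{(1)},h_{J_t(q)}\rangle^2dQ_0\le\frac1{R-S}\int\|h_{J_t(q)}\|^2dQ_0\le\frac1{100(R-S)}\le\frac{s^2}{25}.
$$

The root mean square of $F_t$ over $t\in I$ and $Q_0$ is at most $s/4+s/16$. By Cauchy–Schwarz, the last term of (6) has absolute value at most

$$
\frac4{s^2}\cdot\frac{5s}{16}\cdot\frac s5=\frac14 .
$$

The term $\langle\psi^{(1)},u\rangle$ is at least $3/4$ by (5). Hence $\|\alpha\|_1\ge1$. $\square$

#### A.4.5 Tracing a record

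By (4) and the preceding estimates, the following hold together with probability at least $2/3$: the hypotheses of Lemma 6, the event (G2), and $\|\hat\psi-\psi\|\le b/(64n)$. On this event, let $i$ maximize $|\alpha_i|$. Then

$$
|\langle\hat\psi^{(2)},x_i^{(2)}\rangle|\ge b^2\|\alpha\|_1\Big(\frac1{4n}-\chi(1+n^2)-\frac1{16n}\Big)\ge\frac{b^2\|\alpha\|_1}{8n},
$$

while $\|\hat\psi^{(2)}\|\le b\|\alpha\|_1(2+n^2)$. Let $E_i$ be the event that record $i$ is ordinary and

$$
|\langle\hat\psi^{(2)},x_i^{(2)}\rangle|>\chi\,\|\hat\psi^{(2)}\|\,\|x_i^{(2)}\| .
$$

Since $1/(8n(2+n^2))>\chi$, we have shown that $\mathbb P(\bigcup_iE_i)\ge2/3$.

Now run the predictor with record $i$ replaced by $(0,0)$. Given that the original record is ordinary, the direction of $x_i^{(2)}$ is uniform and independent of the new $\hat\psi$. In this run, $E_i$ has probability at most $2e^{-n/2}$. Apply differential privacy conditionally on the queries and the original records, and then average. This gives

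$$
\mathbb P\Big(\bigcup_iE_i\Big)\le n\big(2e^{\epsilon-n/2}+\delta\big)\le\tfrac14+o(1).
$$

This is the desired contradiction.

#### A.4.6 The term $\rho$

This is the private Assouad argument (Acharya et al., 2021; Lee et al., 2025), applied to the first round. Give each of $N$ orthonormal inputs mass $p=N^{-1/\gamma}$, and put the remaining mass at $(0,0)$. At the $j$th input, let $Y\in\{-1,1\}$ have mean $\pm\theta$, where $\theta=p^{r-1/2}/(2\sqrt N)\le1/2$. Every choice of signs gives a member of $\mathcal P$.

Flipping one sign changes the law of the sample by $O(np\theta^2)$ in Kullback–Leibler divergence. The two samples can also be coupled so that they differ in $np\theta$ records on average. Each changed record moves the law of the answer by at most $e^\epsilon-1+\delta\le3\epsilon$ in total variation.

The two laws of the answer at the $j$th input are therefore within total variation distance $1/2$ whenever

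$$
np^{2r+\gamma}\wedge n\epsilon\,p^{(2r+\gamma+1)/2}\le c .
$$

Averaging over the signs then gives a risk of at least a constant times $Np\theta^2=p^{2r}/4$. The smallest admissible $N$ gives $p^{2r}\asymp\rho$. This completes the proof of Theorem 4. $\square$

## References

Acharya, J., Sun, Z. and Zhang, H. (2021). Differentially private Assouad, Fano, and Le Cam. *ALT*.

Brown, G., Hayase, J., Hopkins, S., Kong, W., Liu, X., Oh, S., Perdomo, J. C. and Smith, A. (2024). Insufficient statistics perturbation: Stable estimators for private least squares. *COLT*.

Bun, M., Ullman, J. and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.

Cesa-Bianchi, N., Mansour, Y. and Shamir, O. (2015). On the complexity of learning with kernels. *COLT*.

Chaudhuri, K., Monteleoni, C. and Sarwate, A. D. (2011). Differentially private empirical risk minimization. *JMLR* 12.

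Chen, F., Li, J., Rakhlin, A. and Simchi-Levi, D. (2025). Beyond covariance matrix: The statistical complexity of private linear regression. arXiv:2502.13115.

Cohen, E. and Lyu, X. (2023). The target-charging technique for privacy analysis across interactive computations. *NeurIPS*.

Dinur, I., Stemmer, U., Woodruff, D. P. and Zhou, S. (2023). On differential privacy and adaptive data analysis with bounded space. *EUROCRYPT*.

Dwork, C. and Feldman, V. (2018). Privacy-preserving prediction. *COLT*.

Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

Dwork, C., Smith, A., Steinke, T., Ullman, J. and Vadhan, S. (2015). Robust traceability from trace amounts. *FOCS*.

Epasto, A., Lyu, X. and Manurangsi, P. (2026). Keeping a secret requires a good memory: Space lower-bounds for private algorithms. arXiv:2602.12209.

Flaxman, A., Kalai, A. T. and McMahan, H. B. (2005). Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*.

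Hall, R., Rinaldo, A. and Wasserman, L. (2013). Differential privacy for functions and functional data. *JMLR* 14.

Jain, P. and Thakurta, A. (2013). Differentially private learning with kernels. *ICML*.

Kaplan, H., Mansour, Y. and Stemmer, U. (2021). The sparse vector technique, revisited. *COLT*.

Lee, B., Park, C. and Ahn, J. (2025). Optimal differentially private kernel learning with random projection. arXiv:2507.17544.

Maciazek, T. (2026). Differential privacy of Gaussian process posterior sampling. arXiv:2606.17995.

Musco, C. and Musco, C. (2017). Recursive sampling for the Nyström method. *NeurIPS*.

Naor, M., Nissim, K., Stemmer, U. and Yan, C. (2023). Private everlasting prediction. *NeurIPS*.

Rudi, A., Camoriano, R. and Rosasco, L. (2015). Less is more: Nyström computational regularization. *NeurIPS*.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

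Wang, Y.-X. (2018). Revisiting differentially private linear regression: Optimal and adaptive prediction & estimation in unbounded domain. *UAI*.
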